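\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb,bm}
\usepackage[margin=2.5cm]{geometry}

\newcommand{\G}{\mathcal{G}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\SO}{\mathcal{SO}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\sym}{\operatorname{sym}}
\newcommand{\ip}[1]{\langle #1\rangle}
\newcommand{\nm}[1]{\|#1\|}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\theoremstyle{remark}
\newtheorem{rmk}{Remark}

\begin{document}
\title{\textbf{A Short Convergence Proof for the Generalized Power Method in Joint Community Detection and Group Synchronization}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Chen, Cheng and So showed that a \textit{Generalized Power Method} (GPM) recovers the communities and the group elements of the \textit{stochastic group block model} (SGBM) to accuracy $\tau$ in $O(n\log n\log\frac n\tau)$ time. This paper gives a short and elementary proof of their theorem. Convergence is read off from one inequality, which says that the new iterate scores at least as well as the ground truth in the projection step. The noise is controlled by scalar Chernoff bounds. The proof dispenses with one of the three original hypotheses and saves a factor $\log\log n$ in the running time. We also give short proofs of the two companion theorems that verify the hypotheses.
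\end{abstract}

\noindent{\bf Keywords:} Community detection, group synchronization, Generalized Power Method, quadratic growth, sparse random matrices

\section{Introduction}
Suppose that each agent of a network has a hidden community and a hidden orthogonal matrix. An edge inside a community reports the ratio of the matrices at its two ends, whereas an edge between communities reports pure noise. One would like to recover both kinds of hidden data. Motivated by cryo-electron microscopy, Fan, Khoo and Zhao studied this problem by semidefinite programming \cite{FKZ} and by a spectral method \cite{FKZ2}.

Chen, Cheng and So \cite{CCS} proved that a non-convex iteration, GPM, solves it in nearly linear time from a rough initial guess. Their proof follows the approach developed for community detection in \cite{WLZS} and for synchronization in \cite{LYS}. It shows that the projection used by GPM is equivariant, returns the ground truth at the appropriate point, and obeys a Lipschitz-type bound there. That bound combines Mirsky's inequality with a projection lemma from each of \cite{WLZS,LYS}. A computation with singular values then controls the mean of the observation, and a sharp norm bound for random block matrices, adapted from \cite{FKZ}, controls the noise. We know of no other proof. All references to \cite{CCS} below are to its arXiv version.

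\subsection{Contributions}
We reprove the main theorem of \cite{CCS}, keeping the explicit constant in its condition on the initial point. The argument is simpler in three respects.
\begin{itemize}
\item The convergence analysis uses nothing about the projection except its definition. Lemmas 1 and 2 and Propositions 6 and 8 of \cite{CCS}, and the outside results behind them, are replaced by one lemma that is checked one agent at a time. The key is to keep the inner product between two consecutive errors, instead of passing to norms. The contribution of the mean is then quadratic in the \emph{new} error, and it can be absorbed. As a by-product, the contraction factor improves from $\frac12$ to $o(1)$ and condition (\textit{ii}) of \cite{CCS} is not needed.
\item No theorem on random matrices is quoted. It suffices that the noise has norm $o(\log n)$, and we prove this from scratch in about half a page.
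\item The companion theorems need neither the matrix Bernstein inequality, nor the Davis--Kahan theorem, nor a separate clustering algorithm.
\end{itemize}

Several ingredients have precedents. Comparing a projection with one feasible point is a standard device, used for instance in \cite[Lemma 2]{LYS}. Our inequality \eqref{eq:curv} is a relative of \cite[Theorem 1(i)]{LYS} and \cite[Proposition 8]{CCS}; unlike those, it does not require the two points to be optimally aligned. Vanishing contraction factors are known for community detection \cite{WLZS}, with the same gain of $\log\log n$, and for permutation synchronization \cite{HL}. Bounding an operator norm through degrees and discrepancy is an idea of Kahn and Szemer\'edi \cite{FKS} and of Bilu and Linial \cite{BL}, which we use in a crude form. The splitting of a block matrix into $d^2$ scalar matrices appears in \cite{RG}.

\subsection{Organization}
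Sections \ref{sec:prelim}--\ref{sec:method} recall two classical subroutines, the model and the algorithm. Section \ref{sec:main} states the results and proves the main theorem. Section \ref{sec:init} treats the initialization, and Section \ref{sec:conc} concludes. The auxiliary statements are proved in the Appendix.

\subsection{Notations}
For a matrix divided into $d\times d$ blocks, $\bm X_{ij}$ is a block and $\bm X_{i\times}$ is a block row. The operator, Frobenius and nuclear norms are $\nm{\cdot}$, $\nm{\cdot}_F$ and $\nm{\cdot}_*$, and $\ip{\bm X,\bm Y}=\operatorname{tr}(\bm X^\top\bm Y)$. For square $\bm X$, the matrix $\sym(\bm X)$ is obtained by replacing each \emph{diagonal block} by its symmetric part and leaving the other blocks alone. The orthogonal and rotation groups are $\OO(d)$ and $\SO(d)$, and $[n]=\{1,\dots,n\}$. The parameters $\alpha,\beta,\chi>0$, $K\ge2$ and $d\ge1$ are fixed, implied constants may depend on them, and $n$ is sufficiently large in terms of them.

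\section{Preliminaries}\label{sec:prelim}
\subsubsection*{Community detection}
A clustering $C:[n]\to[K]$ is \emph{balanced} if every cluster has $m=n/K$ agents. Given scores $w_{ik}$, finding a balanced $C$ that maximizes $\sum_iw_{iC(i)}$ is a minimum-cost assignment problem. For fixed $K$ it can be solved in $O(n\log n)$ time \cite{TN}; see also \cite[Proposition 1]{WLZS}. We use this only to count the cost of an iteration.

\subsubsection*{Group synchronization}
For $\bm X\in\R^{d\times d}$ we have $\max_{\bm R\in\OO(d)}\ip{\bm X,\bm R}=\nm{\bm X}_*$, and a singular value decomposition (SVD) of $\bm X$ provides a maximizer. As in \cite{CCS}, a $d\times d$ SVD is counted as $O(1)$ operations.

\section{Problem formulation}
\subsection{The probabilistic model}
Let $\G\in\{\OO(d),\SO(d)\}$. Let $\F\subset\R^{nd\times Kd}$ consist of the block matrices with one nonzero block in each block row and $m$ in each block column, all of them orthogonal. Let $\mathcal E\subset\F$ consist of those whose nonzero blocks lie in $\G$. Every $\bm V\in\F$ satisfies $\bm V^\top\bm V=m\bm I$. The ground truth is a matrix $\bm V^*\in\mathcal E$, whose $i$-th block row holds the group element $\bm R_i^*$ in position $C^*(i)$.

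Put $p=\alpha\log n/n$ and $q=\beta\log n/n$. The SGBM generates a symmetric $\bm A\in\R^{nd\times nd}$ with $\bm A_{ii}=\bm I$ and, independently for $i<j$,
\[
\bm A_{ij}=\begin{cases}
\bm R_i^*\bm R_j^{*\top}&\text{with probability $p$, if }C^*(i)=C^*(j),\\
\text{a Haar-random element of }\G&\text{with probability $q$, if }C^*(i)\ne C^*(j),\\
\bm 0&\text{otherwise.}
\end{cases}
\]
Let $D_i$ count the agents $j$ in the cluster of $i$, including $i$, with $\bm A_{ij}\neq\bm0$. Then
\begin{equation}\label{eq:own}
(\bm A\bm V^*)_{iC^*(i)}=D_i\bm R_i^*.
\end{equation}
Write $\bm A=\bar{\bm A}+\bm\Delta$, where $\bar{\bm A}=\Ex\bm A-(1-p)\bm I$. Unless $\G=\SO(1)$, the group fixes no nonzero vector, so a Haar-random element has mean zero. Hence
\begin{equation}\label{eq:mean}
\bar{\bm A}=p\bm V^*\bm V^{*\top}\qquad\text{if }\G\neq\SO(1).
\end{equation}

\subsection{The metric of estimation error}
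Let $\mathcal P_K(\G)$ be the group of $Kd\times Kd$ matrices with one nonzero block in each block row and each block column, all of them in $\G$. The estimation error is
\[
\epsilon_\G(\bm V)=\min_{\bm Q\in\mathcal P_K(\G)}\nm{\bm V-\bm V^*\bm Q}_F.
\]
We abbreviate $\epsilon_{\OO(d)}$ to $\epsilon$. It is the distance to the \emph{orbit} $\{\bm V^*\bm Q:\bm Q\in\mathcal P_K(\OO(d))\}\subset\F$.

\section{The non-convex method}\label{sec:method}
Let $\Pi_\F(\bm X)$ be a point of $\F$ nearest to $\bm X$ in Frobenius norm, with ties broken arbitrarily. All points of $\F$ have the same norm, so $\Pi_\F(\bm X)$ maximizes $\ip{\bm X,\cdot}$ over $\F$. Given $\bm V^0\in\F$, GPM computes
\[
\bm V^{t+1}=\Pi_\F(\bm A\bm V^t),\qquad t=0,\dots,T-1.
\]
To project, one finds a balanced $C$ maximizing $\sum_i\nm{\bm X_{iC(i)}}_*$ and takes the best orthogonal matrix in each selected block. By Section \ref{sec:prelim}, this costs $O(n\log n)$ time.

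The output is $\bm V^T$ if $\G=\OO(d)$, and $\mathcal R(\bm V^T)$ if $\G=\SO(d)$. The rounding $\mathcal R$ multiplies each block of determinant $-1$ on the right by a fixed $\bm J\in\OO(d)$ with $\det\bm J=-1$.

\begin{rmk}
The rounding printed in \cite{CCS} is $\bm R\mapsto\det(\bm R)\bm R$. For odd $d$ this is our $\mathcal R$ with $\bm J=-\bm I$. For even $d$ it preserves determinants and does not map $\F$ into $\mathcal E$, so it has to be corrected, for example by taking $\bm J=\operatorname{diag}(1,\dots,1,-1)$.
\end{rmk}

\section{Main result}\label{sec:main}
\subsection{Statement of the main result}
The hypotheses of \cite[Theorem 1]{CCS} are as follows.
\begin{itemize}
\item[(\textit{i})] $\nm{(\bm A\bm V^*)_{iC^*(i)}}_*-\nm{(\bm A\bm V^*)_{il}}_*\ge\chi mp$ for all $i$ and all $l\ne C^*(i)$.
\item[(\textit{ii})] $\nm{(\bm A\bm V^*)_{iC^*(i)}}_*\ge\frac{\sqrt{2K\beta}}{\alpha}mp$ for all $i$.
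\item[(\textit{iii})] $\epsilon(\bm V^0)\le\sqrt m/\rho$ for some $\rho>2\sqrt2\sqrt{d^2/\chi^2+\alpha^2/(2K\beta)}$.
\end{itemize}
Condition (\textit{iii}) implies that $\epsilon(\bm V^0)$ is at most
\[
r:=\frac{\chi\sqrt m}{2\sqrt2\,d}.
\]

\begin{thm}[Main]\label{thm:main}
Let $\bm A$ be drawn from the SGBM with $\G\in\{\OO(d),\SO(d)\}$. With probability $1-O(1/n)$, the following holds for all $\bm V^0\in\F$ and $\tau\in(0,1]$. If (\textit{i}) holds and $\epsilon(\bm V^0)\le r$, and in particular if (\textit{i})--(\textit{iii}) hold, then GPM outputs a matrix $\bm V\in\mathcal E$ with $\epsilon_\G(\bm V)\le\tau$ in time
\[
O\Big(\frac{n\log n}{\log\log n}\,\log\frac n\tau\Big).
\]
\end{thm}

Nothing is lost by taking $\tau\le1$. For $1<\tau\le2\sqrt{nd}$ one runs to accuracy $1$ within the same bound, and for larger $\tau$ every point of $\mathcal E$ qualifies.

\begin{rmk}
The theorem is called deterministic in \cite{CCS}, but its proof there also takes $n$ large and works on an event of high probability, that of \cite[Proposition 7]{CCS}. Such an event is necessary. Let $\G=\OO(d)$, let no edge join different clusters, and let each cluster be a disjoint union of two cliques, one of size $\lceil\sqrt m\rceil$. Negating $\bm V^*$ on one small clique gives a fixed point of GPM with nonzero error, although (\textit{i})--(\textit{iii}) hold.
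\end{rmk}

The next two results correspond to Theorems 2 and 3 of \cite{CCS}. They must exclude the trivial group $\SO(1)$, for which $\bm A$ carries no information about the clusters when $\alpha=\beta$.

\begin{thm}[Conditions (\textit{i}) and (\textit{ii})]\label{thm:sep}
Let $\G\ne\SO(1)$ and $s=\sqrt{2K\beta}$. If $\alpha>K+s$, then there is a constant $\chi>0$ for which (\textit{i}) holds with probability $1-n^{-\Omega(1)}$. Under the stronger assumption of \cite{CCS}, that $s<\alpha$ and $\alpha-s\log(e\alpha/s)>K$, condition (\textit{ii}) also holds with probability $1-n^{-\Omega(1)}$.
\end{thm}

\begin{thm}[Condition (\textit{iii})]\label{thm:init}
Let $\G\neq\SO(1)$. With probability $1-(\log n)^{-\Omega(1)}$, the algorithm of Section \ref{sec:init} returns $\bm V^0\in\F$ with $\epsilon(\bm V^0)\le2\sqrt m\,(\log n)^{-1/8}$. In particular, (\textit{iii}) holds.
\end{thm}

\subsection{Proof of Theorem \ref{thm:main}}
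\subsubsection*{Linear convergence}
We need one geometric and one probabilistic fact.

\begin{lem}\label{lem:geo}
Assume (\textit{i}). For every $\bm U$ in the orbit and every $\bm W\in\F$,
\begin{align}
\ip{\bm A\bm U,\bm U-\bm W}&\ge\frac{\chi mp}{2d}\nm{\bm W-\bm U}_F^2,\label{eq:growth}\\
\nm{\sym(\bm U^\top(\bm W-\bm U))}_F&\le\frac1{\sqrt2}\nm{\bm W-\bm U}_F^2.\label{eq:curv}
\end{align}
\end{lem}

\begin{prop}\label{prop:noise}
There is a constant $c$ such that, with probability $1-O(1/n)$, each block row of $\bm A$ has at most $c\log n$ nonzero blocks and $\nm{\bm\Delta}\le c(\log n)^{3/4}$.
\end{prop}

\begin{thm}\label{thm:contract}
Assume (\textit{i}) and the event of Proposition \ref{prop:noise}. If $\bm V\in\F$ and $\epsilon(\bm V)\le r$, then
\[
\epsilon(\Pi_\F(\bm A\bm V))\le\frac{4d\nm{\bm\Delta}}{\chi mp}\,\epsilon(\bm V).
\]
\end{thm}

\begin{proof}
Let $\bm U$ be a point of the orbit nearest to $\bm V$. Put $\bm E=\bm V-\bm U$ and $\bm E'=\Pi_\F(\bm A\bm V)-\bm U$. Since $\bm U\in\F$, the definition of the projection gives $\ip{\bm A\bm V,\bm E'}\ge0$. Together with \eqref{eq:growth}, this yields
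\begin{equation}\label{eq:basic}
\frac{\chi mp}{2d}\nm{\bm E'}_F^2\le-\ip{\bm A\bm U,\bm E'}\le\ip{\bm A\bm E,\bm E'}\le\ip{\bar{\bm A}\bm E,\bm E'}+\nm{\bm\Delta}\nm{\bm E}_F\nm{\bm E'}_F.
\end{equation}
As $\nm{\bm E}_F=\epsilon(\bm V)$ and $\nm{\bm E'}_F\ge\epsilon(\Pi_\F(\bm A\bm V))$, it suffices to show that the mean accounts for at most half of the left-hand side:
\begin{equation}\label{eq:absorb}
\ip{\bar{\bm A}\bm E,\bm E'}\le\frac{\chi mp}{4d}\nm{\bm E'}_F^2.
\end{equation}

Let $\G\ne\SO(1)$. If $\bm S$ is block diagonal and skew-symmetric, then $\bm Ue^{t\bm S}$ stays in the orbit, so $\ip{\bm Ue^{t\bm S},\bm V}$ is largest at $t=0$. Differentiating gives $\ip{\bm S,\bm U^\top\bm V}=0$. Thus the diagonal blocks of $\bm U^\top\bm E=\bm U^\top\bm V-m\bm I$ are symmetric. By \eqref{eq:mean} we have $\bar{\bm A}=p\bm U\bm U^\top$. Using $\nm{\bm U}=\sqrt m$ and \eqref{eq:curv}, we obtain
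\[
\ip{\bar{\bm A}\bm E,\bm E'}=p\ip{\bm U^\top\bm E,\sym(\bm U^\top\bm E')}\le p\cdot\sqrt m\,r\cdot\frac1{\sqrt2}\nm{\bm E'}_F^2,
\]
which is \eqref{eq:absorb}.

In the degenerate case $\G=\SO(1)$, the entries of $\bar{\bm A}$ are $p$ and $q$, and the columns $\bm h_k$ of $\bm V^*$ are the indicators of the clusters. Averaging (\textit{i}) over the first cluster gives
\[
\chi mp\le\tfrac1m\bm h_1^\top\bm A(\bm h_1-\bm h_2)\le m(p-q)+\sqrt2\nm{\bm\Delta}.
\]
Since $\nm{\bm\Delta}=o(mp)$, this forces $q\le p$ and $\chi\le2$. The entries of $\bm E$ and $\bm E'$ are integers, and $|z|\le z^2$ for an integer $z$. Hence $\ip{\bar{\bm A}\bm E,\bm E'}\le p\nm{\bm E}_F^2\nm{\bm E'}_F^2$, and \eqref{eq:absorb} follows from $r^2=\chi^2m/8\le\chi m/4$.
\end{proof}

\subsubsection*{Running time and tightness of rounding}
\begin{proof}[Proof of Theorem \ref{thm:main}]
Work on the event of Proposition \ref{prop:noise}. Since $mp=\frac\alpha K\log n$, the factor in Theorem \ref{thm:contract} is at most $(\log n)^{-1/5}$. By induction,
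\[
\epsilon(\bm V^t)\le(\log n)^{-t/5}\,r\qquad\text{for all }t\ge0.
\]
So $\epsilon(\bm V^T)\le\tau$ after $T=O(\log\frac n\tau/\log\log n)$ iterations. Each iteration costs $O(n\log n)$, because $\bm A$ has $O(n\log n)$ nonzero blocks. This settles the case $\G=\OO(d)$.

Let $\G=\SO(d)$, and choose $\bm Q\in\mathcal P_K(\OO(d))$ with $\nm{\bm V^T-\bm V^*\bm Q}_F\le\tau\le1$. Two block rows with different supports are at distance $\sqrt{2d}>1$. Two orthogonal matrices $\bm R,\bm R'$ of opposite determinants are at distance at least $2$, since $\bm R^\top\bm R'$ has the eigenvalue $-1$. The nonzero blocks of $\bm V^T$ and $\bm V^*\bm Q$ therefore agree in position and determinant, so $\mathcal R$ preserves the distance between these two matrices. Finally, $\mathcal R(\bm V^*\bm Q)=\bm V^*\mathcal R(\bm Q)$ because $\det\bm R_i^*=1$, and $\mathcal R(\bm Q)\in\mathcal P_K(\SO(d))$. Hence $\mathcal R(\bm V^T)\in\mathcal E$ satisfies $\epsilon_\G(\mathcal R(\bm V^T))\le\tau$.
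\end{proof}

\section{Randomized spectral initialization}\label{sec:init}
If one takes a block column of $\bm V^*\bm V^{*\top}$ from each cluster, the result is a point of the orbit. The algorithm below imitates this. Pivot agents are also used in \cite{CCS,FKZ2}, and averaging over a random reference column appears in \cite{HL}.
\begin{enumerate}
\item Compute the truncated SVD $\widehat{\bm A}$ of $\bm A$ of rank $Kd$.
\item In each of $\lceil\log\log n\rceil$ independent trials, draw $j_1,\dots,j_K\in[n]$ uniformly and independently, and let $\bm X$ consist of the block columns $j_1,\dots,j_K$ of $\widehat{\bm A}/p$.
\item Keep the $\bm X$ whose least singular value $\sigma_{\min}(\bm X)$ is largest, and return $\bm V^0=\Pi_\F(\bm X)$.
\end{enumerate}
The factor $1/p$ does not affect the output, so $p$ need not be known.

\begin{proof}[Proof of Theorem \ref{thm:init}]
Fix $\bm A$ in the event of Proposition \ref{prop:noise}. Since $\bar{\bm A}$ has rank $Kd$, we have $\nm{\widehat{\bm A}-\bm A}\le\nm{\bm\Delta}$. Thus $\widehat{\bm A}-\bar{\bm A}$ has rank at most $2Kd$ and operator norm at most $2\nm{\bm\Delta}$. In a given trial, let $\bm X^*$ consist of the same block columns of $\bar{\bm A}/p$. Averaging over the draws,
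\[
\Ex\nm{\bm X-\bm X^*}_F^2=\frac K{np^2}\nm{\widehat{\bm A}-\bar{\bm A}}_F^2=O\Big(\frac m{\sqrt{\log n}}\Big).
\]
Put $\eta=(\log n)^{-1/8}$. By Markov's inequality, a trial has $\nm{\bm X-\bm X^*}_F\le\eta\sqrt m$ except with probability $O((\log n)^{-1/4})$. It meets all $K$ clusters with probability $K!/K^K$. So with probability $1-(\log n)^{-\Omega(1)}$, every trial has the first property and some trial has the second.

Now $\bm X^*=\bm V^*\bm Q$ with $\bm Q=[\bm V_{j_1\times}^{*\top},\dots,\bm V_{j_K\times}^{*\top}]$. If the trial meets all clusters, then $\bm Q\in\mathcal P_K(\OO(d))$ and $\sigma_{\min}(\bm X)\ge(1-\eta)\sqrt m$. Otherwise $\bm Q$ has a zero block row and $\sigma_{\min}(\bm X)\le\eta\sqrt m$. The trial we keep is therefore of the first kind, and its $\bm X^*$ lies in the orbit. Since $\bm V^0$ is at least as close to $\bm X$ as $\bm X^*$ is, $\epsilon(\bm V^0)\le2\nm{\bm X-\bm X^*}_F\le2\eta\sqrt m$.
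\end{proof}

\section{Discussions and Conclusion}\label{sec:conc}
The convergence of GPM comes down to \eqref{eq:basic}. Separation makes every departure from the ground truth cost a quadratic amount, the mean of $\bm A$ can pay at most half of that cost, and the noise must pay the rest. For $\G\ne\SO(1)$, Theorems \ref{thm:main}--\ref{thm:init} together give recovery whenever $\alpha>K+\sqrt{2K\beta}$, a region that contains the one in \cite{CCS}. We do not claim that this region is optimal. The exponent $\frac34$ in Proposition \ref{prop:noise} is weaker than the $\frac12$ of \cite{FKZ}, but this affects only the constant in the number of iterations.

\appendix
\section{Proofs}
\subsection{Proof of Lemma \ref{lem:geo}}
\begin{proof}
The inner product in \eqref{eq:growth} and the matrix in \eqref{eq:curv} are the sums over $i$ of
\[
g_i=\ip{(\bm A\bm U)_{i\times},\bm U_{i\times}-\bm W_{i\times}}\qquad\text{and}\qquad\bm M_i=\sym\big(\bm U_{i\times}^\top(\bm W_{i\times}-\bm U_{i\times})\big).
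\]
With $e_i=\nm{\bm W_{i\times}-\bm U_{i\times}}_F^2$, it suffices to show that $g_i\ge\frac{\chi mp}{2d}e_i$ and $\nm{\bm M_i}_F\le e_i/\sqrt2$.

Let $\bm U_{ik}=\bm R$ and $\bm W_{il}=\bm R'$ be the nonzero blocks in row $i$. Passing from $\bm V^*$ to $\bm U$ only permutes block columns and multiplies them by orthogonal matrices. So \eqref{eq:own} and (\textit{i}) give
\[
(\bm A\bm U)_{ik}=D_i\bm R,\qquad dD_i-\nm{(\bm A\bm U)_{ij}}_*\ge\chi mp\quad(j\ne k).
\]
In particular $D_i\ge\chi mp/d$.

If $l=k$, then $g_i=D_i\ip{\bm R,\bm R-\bm R'}=D_ie_i/2$. All blocks of $\bm M_i$ vanish except possibly the $(k,k)$ block. That block equals $-\frac12(\bm R'-\bm R)^\top(\bm R'-\bm R)$, so $\nm{\bm M_i}_F\le e_i/2$.

If $l\ne k$, then $e_i=2d$ and $g_i=dD_i-\ip{(\bm A\bm U)_{il},\bm R'}\ge\chi mp$. The nonzero blocks of $\bm M_i$ are $-\bm I$ and $\bm R^\top\bm R'$, so $\nm{\bm M_i}_F=\sqrt{2d}\le e_i/\sqrt2$.
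\end{proof}

\subsection{Proof of Proposition \ref{prop:noise}}
\begin{proof}
Put $L=\log n\ge4$, $a=\max\{\alpha,\beta\}$ and $b=3a+3$. Fix one of the $d^2$ positions in a block. Let $z_{ij}$ be the entry of $\bm A_{ij}$ in this position if $i<j$, and let $z_{ij}=0$ otherwise. These variables are independent, lie in $[-1,1]$, and are each nonzero with probability at most $aL/n$. Let $\bm B=(z_{ij}-\Ex z_{ij})\in\R^{n\times n}$.

The matrix $\bm A-\Ex\bm A$ is the sum of the $d^2$ matrices $\bm B$, padded with zeros, and their transposes. It therefore suffices to show that, with probability $1-O(1/n)$, each row and column of $(z_{ij})$ has $O(L)$ nonzero entries and $\nm{\bm B}=O(L^{3/4})$. For $I,J\subset[n]$, let $B(I,J)$ be the sum of the entries of $\bm B$ over $I\times J$.

\medskip\noindent\emph{Degrees.} The number $N$ of nonzero $z_{ij}$ in a given row or column satisfies $\Ex e^N\le(1+2aL/n)^n\le n^{2a}$. So, except with probability $2/n$, all $2n$ of these numbers are at most $(2a+2)L$. Since $|\Ex z_{ij}|\le aL/n$, we then have
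\begin{equation}\label{eq:deg}
|B(I,J)|\le bL\min\{|I|,|J|\}\qquad\text{for all }I,J.
\end{equation}

\noindent\emph{Discrepancy.} Fix $I,J$ with $k=|I|+|J|\ge1$, and put $u=\log(2en/k)$ and $\lambda=u/\sqrt L\le u/2$. For $|z|\le1$ we have $e^{\pm\lambda z}\le1\pm\lambda z+\lambda^2e^\lambda z^2$. Hence
\[
\log\Ex e^{\pm\lambda B(I,J)}\le\frac{k^2}4\cdot\frac{aL}n\cdot\lambda^2e^{u/2}=aku\cdot\frac e2ue^{-u/2}\le aku.
\]
By Markov's inequality, $|B(I,J)|>b\sqrt L\,k$ has probability at most $2e^{-3ku}$. There are $\binom{2n}k\le e^{ku}$ pairs $(I,J)$ for each $k$. Also $ku\ge\log(2en)$, because $k\log(2en/k)$ increases on $[1,2n]$. So, except with probability $2n\cdot2(2en)^{-2}\le1/n$,
\begin{equation}\label{eq:disc}
|B(I,J)|\le b\sqrt L\,(|I|+|J|)\qquad\text{for all }I,J.
\end{equation}

\noindent\emph{From sets to vectors.} Let $\bm x,\bm y\in\R^n$ be nonnegative and of length at most $1$. Their level sets $I_s=\{i:x_i>s\}$ and $J_t=\{j:y_j>t\}$ satisfy
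\[
\bm x^\top\bm B\bm y=\int_0^\infty\!\!\int_0^\infty B(I_s,J_t)\,ds\,dt,\qquad\int_0^\infty s|I_s|\,ds\le\frac12,\qquad\int_0^\infty t|J_t|\,dt\le\frac12.
\]
Let $\theta=L^{1/4}$. On the region $t<s/\theta$, the integrand is at most $bL|I_s|$ by \eqref{eq:deg}, so this region contributes at most $bL/(2\theta)$. The same holds for the region $s<t/\theta$. On the remaining region $t\le\theta s$ and $s\le\theta t$, so by \eqref{eq:disc} it contributes at most $b\sqrt L\,\theta$. Altogether $\bm x^\top\bm B\bm y\le2bL^{3/4}$, and the same bound holds for $-\bm B$. Splitting arbitrary unit vectors into positive and negative parts gives $\nm{\bm B}\le8bL^{3/4}$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:sep}}
\begin{proof}
As is customary for block models (see \cite[Lemma 6]{WLZS}), we apply one Chernoff bound to the difference of signal and noise. Fix $i$ and $l\neq C^*(i)$, and put
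\[
Z(\bm R)=D_i-\tfrac1d\ip{(\bm A\bm V^*)_{il},\bm R},\qquad\bm R\in\OO(d).
\]
The left-hand side of (\textit{i}) is $d\min_{\bm R}Z(\bm R)$. Since $D_i$ stochastically dominates $\mathrm{Binom}(m,p)$, for $\lambda>0$ we have
\begin{equation}\label{eq:mgf}
\Ex e^{-\lambda D_i}\le n^{-\alpha(1-e^{-\lambda})/K}.
\end{equation}
The term subtracted from $D_i$ is independent of $D_i$ and is a sum of $m$ independent variables. Each is $0$ with probability $1-q$, and otherwise equals a centered variable $\xi\in[-1,1]$. Convexity gives $\Ex e^{\lambda\xi}\le\cosh\lambda$. Therefore
\[
\Ex e^{-\lambda Z(\bm R)}\le n^{-H/K},\qquad H=\alpha(1-e^{-\lambda})-\beta(\cosh\lambda-1).
\]
Take $e^\lambda=1+x$ with $x=\sqrt{2K/\beta}$. Then $H=(\alpha x-K)/(1+x)$, which exceeds $K$ exactly when $\alpha>K+s$. Choose $\gamma>0$ with $H/K-2\lambda\gamma>1$. By Markov's inequality,
\[
\Pr\big(Z(\bm R)\le2\gamma\log n\big)\le n^{-1-\Omega(1)}.
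\]

On the event of Proposition \ref{prop:noise}, the function $Z$ is $(c\log n)$-Lipschitz in the operator norm. Take a union bound over $i$, $l$ and a $(\gamma/c)$-net of $\OO(d)$, whose size is constant. With probability $1-n^{-\Omega(1)}$ we get $Z(\bm R)\ge\gamma\log n$ for all $i,l,\bm R$. This is (\textit{i}) with $\chi=Kd\gamma/\alpha$.

Now let $s<\alpha$ and $\alpha-s\log(e\alpha/s)>K$. This implies $\alpha>K+s$, since $\log(e\alpha/s)>1$. Taking $e^\lambda=\alpha/s$ in \eqref{eq:mgf} gives
\[
\Pr\big(D_i\le\tfrac s\alpha mp\big)\le n^{-(\alpha-s\log(e\alpha/s))/K}=n^{-1-\Omega(1)}.
\]
Condition (\textit{ii}) follows from \eqref{eq:own} and a union bound over $i$.
\end{proof}

\end{document}
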